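# The Critical Penalty in Gradient-Free Multi-Agent Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the penalty parameter of the gradient-free primal-dual method of Hajinezhad and Zavlanos has to be, and we find the exact value. Consider a connected regular graph with at least three nodes and algebraic connectivity $\sigma_{\min}$, local costs that are $L_0$-Lipschitz, and smoothing radius $\mu$. The large-batch limit of the method converges on every instance if and only if $\rho\ge\sqrt{2/\pi}\,L_0/(\mu\sigma_{\min})$, in any dimension. Above this value, $T$ iterations with batch size $J$ give a stationarity gap of order $1/T+1/J$. The result extends to irregular graphs and weakly convex costs. It also yields the exact stepsize range of EXTRA on smooth nonconvex problems.

## 1 Introduction

Suppose that $N$ agents, connected by a network, wish to solve
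$$\min_{x\in\mathbb R^M}\ \sum_{i=1}^N f_i(x).\tag{1}$$
Each $f_i$ is Lipschitz, need not be convex or smooth, and is accessible only to agent $i$ through noisy values. Hajinezhad and Zavlanos [1] apply Gaussian smoothing with radius $\mu$ and run a linearized augmented Lagrangian method with penalty $\rho$. An agent of degree $d_i$ uses the stepsize $1/(2\rho d_i)$, so a small penalty is desirable. In the notation of Section 2, their condition on the penalty implies
$$\rho>\frac{12L_1\|L^+\|}{\sigma_{\min}}+\frac{L_1^2}{2},\qquad L_1=\frac{2L_0\sqrt{NM}}{\mu},\tag{2}$$
where $L_0$ is a Lipschitz constant. What is the smallest penalty that works?

The method descends from Prox-PDA [2] and ZONE [3], and it is a degree-weighted form of EXTRA [4], as noted in [3]. For smooth *convex* costs, Li and Yan [5] found the optimal stepsize bound for EXTRA. Exact worst-case rates are also known for gradient tracking with strongly convex costs [6].

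For nonconvex costs, the analyses we know give only sufficient conditions [1–3, 7, 8]. The best of them allow stepsizes proportional to the spectral gap [7]. The divergence examples of [9] concern local gradients that are not Lipschitz. Work on the oracle complexity of (1), such as [10], uses other algorithms and does not address this question.

This paper gives a condition that is both necessary and sufficient. The critical penalty is the one at which the iteration, linearized at the most sharply curved smoothed cost, develops an undamped oscillation. The main work is to show that no nonlinear cost fails earlier. This is not automatic: the analogous claim is false for the heavy-ball method [11], and it is false for EXTRA with very long steps (Section 4).

The proof combines interpolation inequalities [12] with frequency-domain multipliers in the manner of Zames and Falb [13, 11]. The new ingredient is an explicit multiplier that loses nothing at the threshold.

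**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $Z$ for a standard normal variable. A function $F$ has *curvature in* $[-a,b]$ if $F+\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-F$ are convex. The letter $C$ denotes constants independent of $T$, $J$ and $M$.

## 2 Problem Definition and Algorithm

The network is a connected undirected graph with $N\ge2$ nodes of degrees $d_i$. Let $A$ and $D$ be its incidence and degree matrices, tensored with $I_M$. Put $L^-=A^\top A$ and $L^+=2D-L^-$, and let $\sigma_{\min}$ be the smallest positive eigenvalue of $L^-$. The eigenvalues of the normalized Laplacian of the graph are $0=\nu_1<\nu_2\le\dots\le\nu_N\le2$.

With local copies $x=(x_1,\dots,x_N)$, problem (1) asks to minimize $\sum_if_i(x_i)$ subject to $Ax=0$.

### 2.1 Preliminaries

Following [14], let $f_{i,\mu}(x_i)=\mathbb E f_i(x_i+\mu\phi)$ with $\phi\sim\mathcal N(0,I_M)$, and let $f_\mu(x)=\sum_if_{i,\mu}(x_i)$. Agent $i$ has an oracle $\mathcal H_i$ with $\mathbb E_\xi\mathcal H_i(\cdot,\xi)=f_i$. The $i$th block of the estimate $G_\mu^{J,r}$ is the average of $J$ fresh independent copies of
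$$\frac{\mathcal H_i(x_i^r+\mu\phi,\xi)-\mathcal H_i(x_i^r,\xi)}{\mu}\,\phi .$$
The conditional mean of $G_\mu^{J,r}$ is $\nabla f_\mu(x^r)$.

### 2.2 The Algorithm

The method of [1] starts from any $x^0$ and $\lambda^0=0$, and iterates
$$x^{r+1}=x^r-\tfrac1{2\rho}D^{-1}\big(G_\mu^{J,r}+A^\top\lambda^r+\rho L^-x^r\big),\qquad \lambda^{r+1}=\lambda^r+\rho Ax^{r+1}.\tag{3}$$
Its stationarity gap is
$$\Phi_\mu^r=\mathbb E\big[\|\nabla f_\mu(x^r)+A^\top\lambda^r\|^2+\|Ax^r\|^2\big].$$
The *exact iteration* is the limit $J=\infty$, in which $G_\mu^{J,r}=\nabla f_\mu(x^r)$.

For the analysis, equip $\mathbb R^{NM}$ with the inner product $\langle x,x'\rangle=x^\top Dx'$ and its norm $|\cdot|$. Gradients and curvature of $F:=f_\mu/(2\rho)$ refer to this inner product. Define
$$S=\tfrac12D^{-1}L^-,\quad g^r=\nabla F(x^r),\quad y^r=\tfrac1{2\rho}D^{-1}A^\top\lambda^r,\quad n^r=\tfrac1{2\rho}D^{-1}G_\mu^{J,r}-g^r,$$
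together with the increments $v^r=x^{r+1}-x^r$ and $e^r=g^{r+1}-g^r$. Then (3) becomes
$$v^r=-g^r-y^r-Sx^r-n^r,\qquad y^{r+1}=y^r+Sx^{r+1},\qquad y^0\in\operatorname{range}S.\tag{4}$$
Taking differences gives
$$e^r+n^{r+1}-n^r=-(v^{r+1}-v^r)-Sx^{r+1}-Sv^r.\tag{5}$$

The operator $S$ is self-adjoint, and its kernel is the consensus subspace. Its other eigenvalues lie in $[s_2,s_N]\subset(0,1]$, where $s_k=\nu_k/2$. We write $\bar x$ for the orthogonal projection of $x$ onto $\ker S$. Up to constant factors, $\Phi_\mu^r$ is the expectation of
$$\Psi^r:=|g^r+y^r|^2+|Sx^r|^2 .$$

## 3 The Convergence Analysis

Fix $\ell>0$ and $m\in(0,\infty]$. The stepsizes in (3) are inversely proportional to the degrees, so we measure the constants of each agent per neighbor.

**Assumptions A.**

- A1. Each $f_i$ is $\ell d_i$-Lipschitz.
- A2. The sum $\sum_if_i$ is bounded below on $\mathbb R^M$.
- A3. Each $f_i+\frac{md_i}2\|\cdot\|^2$ is convex. For $m=\infty$, which is the setting of [1], nothing is assumed.
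- A4. The oracles satisfy $\mathbb E_\xi(\mathcal H_i(x,\xi)-\mathcal H_i(x',\xi))^2\le\ell^2d_i^2\|x-x'\|^2$.

By A4 and $\mathbb E\|\phi\|^4=M(M+2)$,
$$\mathbb E|n^r|^2\le CM^2/J.\tag{6}$$

Five lemmas lead to the main theorems, and all proofs are in the Appendix. We start with the curvature that smoothing can produce. Set
$$K_+=\sqrt{\frac2\pi}\,\frac\ell\mu,\qquad K_-=\frac1\mu\,\mathbb E\big[|Z|\min\{\ell,m\mu|Z|\}\big].$$
Then $0<K_-\le K_+$, with equality for $m=\infty$. For finite $m$, integration by parts gives $K_-=m\,\mathbb P(|Z|\le\ell/(m\mu))$. The factor $\sqrt{2/\pi}$ is familiar from randomized smoothing [15].

**Lemma 1.** *Let $f:\mathbb R^M\to\mathbb R$ satisfy A1 and A3 with $d_i=1$. Then its smoothing $f_\mu$ has curvature in $[-K_-,K_+]$. Moreover, with $e=\nabla f_\mu(x+v)-\nabla f_\mu(x)$, the quantity*
$$(e+K_-v)^\top(K_+v-e)$$
*is bounded below by a positive constant when $x\in\mathbb R^M$ and $v$ ranges over a compact subset of $\mathbb R^M\setminus\{0\}$.*

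The next lemma holds for every penalty.

**Lemma 2.** *If $|\nabla F|\le G$ everywhere, then the iterates of (4) satisfy*
$$\sup_r\mathbb E\big[|x^r-\bar x^r|^2+|v^r|^2+\Psi^r\big]\le C\Big(|x^0-\bar x^0|^2+|y^0|^2+G^2+\sup_r\mathbb E|n^r|^2\Big),$$
*where $C$ depends only on the spectrum of $S$.*

To see what to expect, suppose that $\nabla^2F=HI$ for a scalar $H$. On the eigenspace of $S$ with eigenvalue $s>0$, iteration (4) has the characteristic polynomial
$$z^2-(2-2s-H)z+(1-s-H).\tag{7}$$
Both roots lie in the open unit disc exactly when $-s<H<2-\frac32s$. We therefore consider curvature bounds $[-a,b]$ with
$$0<a\le b\le1,\qquad a\le s_2,\qquad b\le2-\tfrac32s_N,\tag{8}$$
and we put $\kappa=(a+b)/2$ and $\delta=(b-a)/2$.

For a finitely supported sequence let $\hat v(\omega)=\sum_rv^r\mathrm e^{-\mathrm ir\omega}$. Write $u=2-2\cos\omega\in[0,4]$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. Complex inner products are linear in the first argument.

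**Lemma 3.** *Let $F$ have curvature in $[-a,b]$. Let $(x^r)_{r\in\mathbb Z}$ be any sequence that equals $x^-$ for all sufficiently negative $r$ and $x^+$ for all sufficiently large $r$. Put $\mathcal Q=\operatorname{Re}\langle\hat e+a\hat v,b\hat v-\hat e\rangle$ and*
$$Q=\sum_r\langle e^r+av^r,bv^r-e^r\rangle=\int\mathcal Q,\qquad Q'=\int\frac{\mathcal Q}{1+6u},$$
$$E=F(x^-)-F(x^+)+\sum_r\langle g^r+\tfrac12e^r,v^r\rangle,\qquad E'=E-\int\frac{6\sin\omega}{1+6u}\operatorname{Im}\langle\hat e,\hat v\rangle .$$
*Then every summand of $Q$ is nonnegative, $4\kappa|E|\le Q$, and $4\kappa|E'|\le5Q'$.*

Here $E$ is the error of the trapezoidal rule along the path, and $E'$ combines such errors over chords of all lengths. The central step is to weight the two inequalities correctly. Define
$$P(u,s)=(u-s)^2-(s+\delta)u(u-s)+u(s-a)(s+b).$$

**Lemma 4.** *Assume (8). There are functions $c(u)=c_1+\frac{c_2}{1+6u}$ and $\beta(u)=\beta_1+\frac{\beta_2}{1+6u}$ with*
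$$\beta(0)>0,\qquad c_1\ge\tfrac34+|\beta_1|/\kappa,\qquad c_2\ge5|\beta_2|/\kappa,\tag{9}$$
*such that, for all $u\in[0,4]$ and $s\in\{0\}\cup[s_2,s_N]$,*
$$c(u)P(u,s)+(u-s)(4-u)\beta(u)\ge0.\tag{10}$$

To apply Lemma 3 to a run $x^0,\dots,x^T$, we *close* the run. Set $x^r=\bar x^0$ for $r<0$ and $x^r=\bar x^T$ for $r>T$. Extend $y^r$ by the second equation of (4), and define $n^r$ outside $0\le r<T$ by the first. Then (4) and (5) hold for all $r\in\mathbb Z$.

The sequence $n^r$ is constant for $r\le-2$ and for $r\ge T+1$. Since $\nabla F$ is $1$-Lipschitz and $|x-\bar x|\le|Sx|/s_2$, the added terms satisfy
$$|v^{-1}|^2+|n^{-2}|^2+|n^{-1}|^2\le C\Psi^0,\qquad |v^T|^2+|n^T|^2+|n^{T+1}|^2\le C\Psi^T.\tag{11}$$

**Lemma 5.** *Assume (8). Let $F$ have curvature in $[-a,b]$, and let $\Delta=F(\bar x^0)-\inf_{\ker S}F$. Every closed run satisfies*
$$Q\le C\Delta+C\sum_{r,j=-2}^{T+1}(2/3)^{|r-j|}\,|n^r|\,\big(|v^j|+|n^j|\big).\tag{12}$$
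*If the curvature lies in $[-a+\epsilon,b-\epsilon]$ for some $\epsilon>0$, then also*
$$\sum_{r=0}^{T-1}\Psi^r\le C\Big(\Delta+\Psi^0+\Psi^T+\sum_{r=0}^{T-1}|n^r|^2\Big).\tag{13}$$
*The constants depend only on $a,b,s_2$ and, in (13), on $\epsilon$.*

We can now state the main results. Define the critical penalty
$$\boxed{\ \rho^*=\max\Big\{\frac{K_-}{\nu_2},\ \frac{K_+}{4-\frac32\nu_N}\Big\}.\ }$$

**Theorem 1.** *Suppose that Assumptions A hold, $\rho\ge\rho^*$ and $2\rho>K_+$. The last condition follows from $\rho\ge\rho^*$ if $m=\infty$ or if $\nu_N>4/3$.*

*(a) The exact iteration satisfies $\Phi_\mu^r\to0$ from every initial point.*

*(b) If $\rho>\rho^*$, there are $\gamma_1,\gamma_2$ such that, for all $T$ and $J$,*
$$\frac1T\sum_{r=0}^{T-1}\Phi_\mu^r\le\frac{\gamma_1}T+\gamma_2\frac{M^2}J .$$
*Here $\gamma_2$ depends only on $\rho,\mu,\ell,m$ and the graph, while $\gamma_1$ also depends on $\Delta$ and $\|Ax^0\|$.*

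**Theorem 2.** *Let $0<\rho<\rho^*$.*

*(a) On every graph and in every dimension, there are costs satisfying A1–A3, each bounded below, and an initial point for which the exact iteration has $\Phi_\mu^r\not\to0$. For these data and the oracles $\mathcal H_i=f_i$, no bound*
$$\frac1T\sum_{r<T}\Phi^r_\mu\le\frac{\gamma_1}T+\varepsilon_J\quad\text{with }\varepsilon_J\to0$$
*holds for all $T$ and $J$.*

*(b) Suppose that an eigenvector for $\nu_2$ vanishes on a set of nodes carrying more than half of the total degree. Then there are costs satisfying A1–A3, with a convex sum, for which the exact iteration has $\Phi_\mu^r\not\to0$ from almost every $x^0$.*

Take $m=\infty$ and $N\ge3$. A non-complete graph has $\nu_2\le1$, and a complete graph has $\nu_2=\nu_N\le3/2$. In both cases $\nu_2\le4-\frac32\nu_N$. Hence **the exact iteration converges on all instances if and only if $\rho\ge\sqrt{2/\pi}\,\ell/(\mu\nu_2)$**. On a $d$-regular graph, $\ell=L_0/d$ and $\nu_2=\sigma_{\min}/d$, which gives the formula in the abstract.

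The same lemmas apply to EXTRA. Let $W$ be symmetric with $W\mathbf 1=\mathbf 1$ and eigenvalues $1=w_1>w_2\ge\dots\ge w_N\ge-1$. Writing $f(x)=\sum_if_i(x_i)$, EXTRA sets $x^1=Wx^0-\alpha\nabla f(x^0)$ and
$$x^{r+2}=(I+W)x^{r+1}-\tfrac12(I+W)x^r-\alpha\big(\nabla f(x^{r+1})-\nabla f(x^r)\big).$$
We say that it converges if $x^r-\bar x^r\to0$ and $\sum_i\nabla f_i(x_i^r)\to0$.

**Corollary 1.** *Let $0<m\le L$ and $0<\alpha L<1$. EXTRA converges from every initial point, for all costs with curvature in $[-m,L]$ whose sum is bounded below, if and only if*
$$\alpha m<\frac{1-w_2}2\qquad\text{and}\qquad\alpha L<\frac{5+3w_N}4 .$$
*In that case both residuals are square summable. For general $L$-smooth costs ($m=L$), the hypothesis $\alpha L<1$ can be omitted.*

The second inequality is the convex bound of Li and Yan [5]. The first is the exact additional requirement caused by nonconvexity.

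## 4 Examples

*A ring.* Take $N=10$, $M=1$, $L_0=1$, $m=\infty$ and $\mu=0.01$. Then $\rho^*\approx209$, whereas (2) requires $\rho>2.7\times10^5$. The admissible steps are more than a thousand times longer than those allowed by (2).

*Hub networks.* Attach $k\ge4$ identical connected branches to a hub, all in the same way. Deleting the hub from the normalized Laplacian leaves $k$ identical blocks. By Cauchy interlacing, their least eigenvalue equals $\nu_2$. The difference of the corresponding eigenvectors on two branches is an eigenvector of the whole graph. So Theorem 2(b) applies, and such graphs can have arbitrarily small spectral gap.

*The batch size.* The bound in [1] is stated with $J^{-2}$, but $J^{-1}$, as in [3], is the correct order. Take $M=1$ and $\mathcal H_i=f_i=\ell d_i|x|$. Given $x_i^r$, a single sample equals $\pm\ell d_i\phi^2$ on a half-line of values of $\phi$, so its variance is at least $\ell^2d_i^2$. The agents sample independently. Hence $\mathbb E\|Ax^{r}\|^2$ is at least a constant times $1/J$ for every $r\ge1$.

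*Long steps.* For $m<L$, the hypothesis $\alpha L<1$ cannot simply be dropped from Corollary 1. Let $N=21$ and $W=(\mathbf 1\mathbf 1^\top-I)/20$, so that $s:=(1-w_2)/2=0.525$. Let $\alpha f_i=H_ix^2/2$, with $H_i=1.2$ at six nodes and $H_i=-0.48$ at the others. The costs sum to zero, and both inequalities of the corollary hold.

Put $k=s(2z-1)/(z-1)$. The sequence $x_i^r=z^r/(k+z-1+H_i)$ solves the recursion whenever
$$\sum_i\frac{z-1+H_i}{k+z-1+H_i}=0 .$$
This sum is positive for large $z$. As $z\downarrow1$, it has the sign of $s-\frac1N\sum_iH_i^2=0.525-0.576<0$. So it has a root $z>1$. Adding linear terms with zero sum to the costs matches the initialization, and the disagreement then diverges.

## 5 Conclusion

We determined the smallest penalty for which the method of [1] converges on all Lipschitz problems with degree-proportional constants. We also determined the exact stepsize range of EXTRA on smooth nonconvex problems.

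Two cases are not settled exactly. With a common Lipschitz constant on an irregular graph, Theorems 1 and 2 locate the threshold within the factor $d_{\max}/d_{\min}$. With finite $m$ and $\nu_N\le4/3$, they do not cover the interval $\rho^*\le\rho\le K_+/2$ when it is nonempty.

## Appendix

### A.1 Proof of Lemma 1

Fix a unit vector $p$ and write $\phi=Zp+\phi^\perp$. Let $\varphi(t)=f(x+\mu\phi^\perp+tp)$. Gaussian integration by parts and the symmetry of $Z$ give
$$p^\top\nabla^2f_\mu(x)p=\frac1\mu\mathbb E[Z\varphi'(\mu Z)]=\frac1{2\mu}\mathbb E\Big[|Z|\big(\varphi'(\mu|Z|)-\varphi'(-\mu|Z|)\big)\Big].$$
For almost every $t>0$, we have $-2\min\{\ell,mt\}\le\varphi'(t)-\varphi'(-t)\le2\ell$. This proves the curvature bounds.

The value $K_+$ forces $\varphi'(t)=\ell\operatorname{sgn}t$ almost everywhere, on almost every line. The value $-K_-$ forces $\varphi'(t)=-\operatorname{sgn}(t)\min\{\ell,m|t|\}$; for finite $m$ this uses that $\varphi'(t)+mt$ is nondecreasing. In either case, $\partial_pf$ changes sign exactly on the hyperplane $x+p^\perp$.

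Now $e=\bar Hv$, where $\bar H$ is the average Hessian on the segment $[x,x+v]$. Suppose that $v\ne0$ and $(e+K_-v)^\top(K_+v-e)=0$. Then $\bar H$ has a unit eigenvector $p$ with $p^\top v\neq0$ and eigenvalue $K_+$ or $-K_-$. So $p^\top\nabla^2f_\mu\,p$ takes that extreme value along the whole segment. This is impossible, because the hyperplanes $x+p^\perp$ and $x+v+p^\perp$ differ.

For uniformity, translate so that $x=0$ and $f(0)=0$. The admissible functions with $f(0)=0$ form a compact set under locally uniform convergence. By dominated convergence, $e$ is continuous in $(f,v)$. The infimum is therefore attained, and it is positive. ∎

### A.2 Proof of Lemma 2

By (4), the pair $(x^r-\bar x^r,y^r)$ obeys a linear recursion driven by $g^r+n^r$. Its eigenvalues are the roots of (7) with $H=0$ and $s>0$, which have modulus $\sqrt{1-s}<1$. The powers of its matrix are therefore summable in norm. Minkowski's inequality gives the stated bound for $x^r-\bar x^r$ and $y^r$. The bounds for $v^r$ and $\Psi^r$ follow from (4). ∎

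### A.3 Proof of Lemma 3

The function $\tilde F=F+\frac a2|\cdot|^2$ is convex and $2\kappa$-smooth. It therefore satisfies the standard inequality (see [12])
$$\tilde F(x')-\tilde F(x)\le\langle\nabla\tilde F(x'),x'-x\rangle-\tfrac1{4\kappa}|\nabla\tilde F(x')-\nabla\tilde F(x)|^2.$$
Apply it in both directions. With $v=x'-x$ and $e=\nabla F(x')-\nabla F(x)$, we get
$$4\kappa\,\big|F(x)-F(x')+\tfrac12\langle\nabla F(x)+\nabla F(x'),v\rangle\big|\le\langle e+av,bv-e\rangle.\tag{14}$$

Take $(x,x')=(x^r,x^{r+k})$ and sum over $r$. Let $E_k$ be the sum of the expressions inside the absolute value, and let $Q_k$ be the sum of the right-hand sides. Then $4\kappa|E_k|\le Q_k$. Since $E_1=E$ and $Q_1=Q$, this proves the first two claims. By Parseval's identity,
$$Q_k=\int\frac{1-\cos k\omega}{1-\cos\omega}\,\mathcal Q .$$

The trapezoidal term of the chord from $x^r$ to $x^{r+k}$, minus those of its $k$ steps, equals
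$$\tfrac12\sum_{r\le i<j<r+k}\big(\langle e^j,v^i\rangle-\langle e^i,v^j\rangle\big).$$
A pair with $j-i=l$ occurs for $k-l$ values of $r$. Hence
$$E_k=kE-\int\sum_{l=1}^{k-1}(k-l)\sin(l\omega)\operatorname{Im}\langle\hat e,\hat v\rangle .$$
Summing geometric series over $k\ge1$ gives
$$\sum_kk(\tfrac23)^k=6,\qquad\sum_k(\tfrac23)^k\sin k\omega=\frac{6\sin\omega}{1+6u},\qquad\sum_k(\tfrac23)^k\frac{1-\cos k\omega}{1-\cos\omega}=\frac{30}{1+6u}.$$
Thus $\frac16\sum_k(\frac23)^kE_k=E'$ and $\frac16\sum_k(\frac23)^kQ_k=5Q'$, which proves the last claim. ∎

### A.4 Proof of Lemma 4

Put
$$t=\frac{a\kappa}{4-a},\qquad\eta=\delta-t,\qquad p=s-a,\qquad q=u-s.$$
Then $ab=4t+\eta a$. By (8) we have $3a+2b\le4$, and so $a\le4/5$, $t\le a/4$ and $t\le\kappa/4$.

For any number $\chi$, expansion gives
$$\begin{aligned}\Pi&:=P(u,s)+(u-s)\big[ab-\delta u+\chi(u-a)\big]\\&\phantom{:}=(1-b+\chi)q^2+p\big[s(s+b)+\chi q-q^2\big].\end{aligned}\tag{15}$$
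In each case below we choose $c$, $\beta$ and $\chi=\chi(u)$ so that
$$ab-\delta u+\chi(u-a)=(4-u)\beta(u)/c(u).\tag{16}$$
Then (10) is equivalent to $\Pi\ge0$. We will use the values
$$\Pi|_{u=4}=4\big(2-\tfrac32s-b\big)\big(2-\tfrac32s+a\big)\ge0,\qquad\Pi|_{s=0}=u\big[(1-b+a+\chi)u-a\chi\big].\tag{17}$$

**Case 1: $\eta\le0$.** Take $c\equiv1$, $\beta\equiv t$ and $\chi=\eta$. Then (9) and (16) hold. Since $-a/4\le-t\le\eta\le0$, formula (17) gives $\Pi\ge0$ at $s=0$.

For $s\ge a$, write
$$\Pi=(1-b+\eta-p)q^2+p\,[s(s+b)+\eta q].$$
The bracket is nonnegative, because $\eta q\ge-t(4-a)=-a\kappa$ and $s(s+b)\ge2a\kappa$. If the coefficient of $q^2$ is nonnegative, we are done. Otherwise $\Pi$ is concave in $u$. It is nonnegative at $u=4$, and at $u=0$ it equals $s(s-4t)\ge0$.

**Case 2: $\eta>0$.** Since $b\le1$,
$$0<\frac\eta\kappa=\frac{b-a}{b+a}-\frac a{4-a}\le\frac{4-6a}{(1+a)(4-a)}.\tag{18}$$
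Hence $a<2/3$ and $t\le\kappa/5$. Also $\eta+2t=\delta+t\le\frac{1-a}2+\frac a4\le\frac12$. Take
$$c(u)=\frac{4+7u}{1+6u},\qquad\beta(u)=\frac{ab+(7t-\eta)u}{1+6u},\qquad\chi=\eta\theta,\qquad\theta=\frac{8u}{4+7u}\in[0,1].$$
Both sides of (16) equal $(4-u)\big[t-\eta\frac{u-a}{4+7u}\big]$. The coefficients are
$$c_1=\tfrac76,\qquad c_2=\tfrac{17}6,\qquad\beta_1=\tfrac16(7t-\eta),\qquad\beta_2=\tfrac16\big(17t+(6a+1)\eta\big).$$
We have $|\beta_1|/\kappa\le7/30$. By (18) and $(6a+1)/(1+a)\le3$,
$$0<\frac{6\beta_2}\kappa\le\frac{17a+3(4-6a)}{4-a}=\frac{12-a}{4-a}\le\frac{17}5.$$
This proves (9).

Note that $0\le\chi\le\min\{u,b\}$. So $\Pi\ge0$ at $s=0$, by (17). If $s\ge a$ and $u\le s$, then $-s\le q\le0$. The last bracket in (15) is then at least $s(b-\chi)\ge0$, and again $\Pi\ge0$.

It remains to treat $a\le s<u\le4$. Consider
$$\Gamma(u)=\frac\Pi{q^2}=1-b-p+\chi\Big(1+\frac pq\Big)+\frac{p\,s(s+b)}{q^2}.$$
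We show that $\Gamma(u)<0$ implies $\Gamma'(u)<0$. A negative value would then persist up to $u=4$, contradicting (17).

If $\Gamma(u)<0$, then $\chi(1+p/q)<p$ and $p>1-b+\chi$. The second inequality gives $s+b>1+a$ and
$$s>1-2\delta+\eta\theta\ge\theta(1-\eta-2t).$$
Using $1-\eta-2t\ge\frac12$ and $2t\le a/2$, we obtain
$$s(s+b)\ge\theta(1-\eta-2t)(1+a)\ge\theta(1-\eta).$$
Finally, $\chi'=\chi\theta/(2u^2)$ and $q<u\le4$, so
$$\Gamma'(u)=\chi'\Big(1+\frac pq\Big)-\frac{p\chi}{q^2}-\frac{2p\,s(s+b)}{q^3}\le\frac{p\theta}{u^2}\Big(\frac12-\eta-\frac{1-\eta}2\Big)<0 .\qquad∎$$

### A.5 Proof of Lemma 5

Let $\mathcal T=c_1Q+c_2Q'+4\beta_1E+4\beta_2E'$. Lemma 3 and (9) give $\mathcal T\ge\frac34Q$. We now bound $\mathcal T$ from above.

We have the identities
$$\langle y^{r+1},x^{r+1}\rangle-\langle y^r,x^r\rangle=\langle y^r,v^r\rangle+\langle Sx^{r+1},x^{r+1}\rangle,$$
$$\langle Sx^{r+1},x^{r+1}\rangle-\langle Sx^r,x^r\rangle=2\langle Sx^r,v^r\rangle+\langle Sv^r,v^r\rangle.$$
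Each sums to zero over $\mathbb Z$, because the closed run begins and ends in $\ker S$ and $y^r\perp\ker S$. Substituting $g^r$ from (4) into $E$ therefore gives
$$\begin{aligned}E={}&\Big\{F(\bar x^0)-F(\bar x^T)-\sum_r\langle n^r,v^r\rangle\Big\}\\&+\sum_r\Big[\langle Sx^r,x^r\rangle-|v^r|^2+\tfrac12\langle e^r+Sv^r,v^r\rangle\Big].\end{aligned}\tag{19}$$

Insert (19) into $\mathcal T$, including in $E'$. Let $\mathcal T_0$ be the result of deleting the braces and replacing $e^r$ everywhere by $e_0^r=e^r+n^{r+1}-n^r$.

The braces enter $\mathcal T$ with the positive coefficient $4\beta(0)$. Every other term of $\mathcal T-\mathcal T_0$ pairs the increments of $n$ with $v$, with $e$, or with themselves, through a convolution kernel. These kernels are $O((2/3)^{|k|})$, since the Fourier coefficients of $1/(1+6u)$ are $\frac15(2/3)^{|k|}$. As $|e^r|\le|v^r|$, the difference $\mathcal T-\mathcal T_0$ is at most the right-hand side of (12). So (12) follows once we show that $\mathcal T_0\le0$.

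The form $\mathcal T_0$ splits over the eigenspaces of $S$. Fix one, with eigenvalue $s$. If $s>0$, the component of $x^r$ in it is finitely supported, and $\hat x=\hat v/(\mathrm e^{\mathrm i\omega}-1)$. For every $s$ and $\omega\ne0$, equation (5) gives
$$\hat e_0=h\hat v,\qquad h=\frac{u-3s}2+\mathrm i\,\frac{(s-u)\sin\omega}u .$$
Using $\sin^2\omega=u(4-u)/4$, we find $u|h|^2=(u-s)^2-su(u-2s)$. Consequently
$$\operatorname{Re}\langle\hat e_0+a\hat v,b\hat v-\hat e_0\rangle=-\frac{P(u,s)}u|\hat v|^2,\qquad\sin\omega\operatorname{Im}\langle\hat e_0,\hat v\rangle=\frac{(s-u)(4-u)}4|\hat v|^2 .$$
The last sum in (19), with $e_0$ in place of $e$, becomes
$$\int\Big(\frac su-1+\frac{u-3s}4+\frac s2\Big)|\hat v|^2=\int\frac{(s-u)(4-u)}{4u}|\hat v|^2.$$
Since $\beta(0)-\frac{6u\beta_2}{1+6u}=\beta(u)$, the contribution of this eigenspace to $\mathcal T_0$ is
$$-\int\frac{c(u)P(u,s)+(u-s)(4-u)\beta(u)}u\,|\hat v|^2 .$$
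This is nonpositive by Lemma 4, which proves (12).

For (13), write $e^r=H^rv^r$ with $H^r$ self-adjoint and with spectrum in $[-a+\epsilon,b-\epsilon]$. One may take the average Hessian on the segment, or a limit of such averages after mollification. Then $Q\ge\epsilon^2\sum_r|v^r|^2$. So (12) and Young's inequality give
$$\sum_r|v^r|^2\le C\Big(\Delta+\sum_{r=-2}^{T+1}|n^r|^2\Big).$$
By (5), the same bound holds for $\sum_r|Sx^r|^2$. By (4), it then holds for $\sum_{r=0}^{T-1}|g^r+y^r|^2$. Applying (11) finishes the proof. ∎

### A.6 Proof of Theorem 1

Put $a_0=K_-/(2\rho)$ and $b_0=K_+/(2\rho)$. By Lemma 1, $F$ has curvature in $[-a_0,b_0]$. Its gradient is bounded by A1, and $\Delta<\infty$ by A2.

The condition $\rho\ge\rho^*$ says that $a_0\le s_2$ and $b_0\le2-\frac32s_N$. It implies $b_0<1$ if $s_N>2/3$. If $m=\infty$, then $a_0=b_0$, and it implies $b_0\le4/5$. This proves the claim about the condition $2\rho>K_+$.

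(a) Apply (12) with $(a,b)=(a_0,b_0)$. In the exact iteration, only the four boundary values of $n^r$ in the double sum can be nonzero. By Lemma 2 and (11), these values and all $|v^j|$ are bounded independently of $T$. Therefore
$$\sum_{r\ge0}\langle e^r+a_0v^r,\,b_0v^r-e^r\rangle<\infty .$$
Each summand is a sum over the agents of positive multiples of the quantity in Lemma 1, applied to $f_i/d_i$. Since $v^r$ is bounded, that lemma forces $v^r\to0$. Then $e^r\to0$, equation (5) gives $Sx^r\to0$, and (4) gives $g^r+y^r\to0$.

(b) For small $\epsilon>0$, the pair $(a_0+\epsilon,b_0+\epsilon)$ satisfies (8). Take expectations in (13), use (6) and Lemma 2, and divide by $T$. ∎

### A.7 Proof of Theorem 2

We use the center-stable manifold theorem [16, Theorem III.7], in the way familiar from [17]. It states that a fixed point of a smooth local diffeomorphism has a neighborhood with the following property. All points whose forward orbits remain in the neighborhood lie on one embedded $C^1$ disc. The codimension of this disc is the number of eigenvalues of the Jacobian with modulus greater than one.

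Our costs depend on one coordinate only, so we may take $M=1$. They have the form
$$f_i(x)=\vartheta d_i\psi_i(x)+\tau_ix,\qquad\sum_i\tau_i=0,$$
with $\vartheta<1$ close to $1$ and $\tau$ small. We absorb the linear terms into $y$. Then (4) becomes a real-analytic map of $(x,y)\in\mathbb R^N\times\operatorname{range}S$ that does not depend on $\tau$. The choice of $\tau$ lets $y^0$ range over a neighborhood of zero.

Since $\rho<\rho^*$, either $b_0>2-\frac32s_N$ or $a_0>s_2$.

**Case 1: $b_0>2-\frac32s_N$.** Take $\psi_i=\ell|x|$. The smoothed sum has a strictly increasing derivative that vanishes at zero. Hence $\Psi^r\to0$ would imply $(x^r,y^r)\to0$.

At the origin, $\nabla^2F=\vartheta b_0I$. For $s=s_N$, the polynomial (7) is negative at $z=-1$, so it has a root below $-1$.

The Jacobian determinant of the map is $\det(I-S-\nabla^2F)$. It is nonzero at the origin for all but finitely many $\vartheta$, and then it is nonzero almost everywhere by analyticity. Preimages of null sets are therefore null. So the orbits that converge to the origin form a null set. By Fubini's theorem, some small $\tau$ gives $\Psi^r\not\to0$ for almost every $x^0$.

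**Case 2: $a_0>s_2$.** Let $\psi$ be the even concave function with $\psi(0)=0$ and $\psi'(x)=-\operatorname{sgn}(x)\min\{\ell,m|x|\}$. Its smoothing satisfies $\psi_\mu''<0$ everywhere and $\psi_\mu''(0)=-K_-$. Take
$$\psi_i(x)=\psi(x)+2\ell\max\{|x|-R,0\},\qquad R>\ell/m .$$
For small $\tau$, the costs satisfy A1–A3 and are coercive.

Let $(x^0-\bar x^0,y^0)$ range over a small open ball $\mathcal O$ centered at zero. By Lemma 2, there is a $B$, independent of $R$ and $\bar x^0$, such that $\|x^r-\bar x^r\|_\infty<B$ for all $r$. Choose $R$ so large that $\psi_{i,\mu}''<0$ on $[-2B,2B]$ and $\nabla^2F(0)=-a'I$ with $a'>s_2$.

Identify $\bar x^r$ with a real number. It obeys $\bar x^{r+1}=\bar x^r-\bar g^r$. If $\bar x^r=B$, then all $x_i^r$ lie in $(0,2B)$, so $\bar x^{r+1}>B$. The symmetric statement holds at $-B$.

Fix a point of $\mathcal O$. Consider the initial means for which $\bar x^r$ first leaves $[-B,B]$ upward, and those for which it first leaves downward. By the preceding paragraph, both sets are open. They are also nonempty and disjoint, so they do not cover $\mathbb R$. Thus every point of $\mathcal O$ has an initial mean whose orbit stays in $\Omega=\{\|x\|_\infty<2B\}$.

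On such an orbit, $\Psi^r\to0$ would imply convergence to the origin, because zero is the only critical point of $\psi_{i,\mu}$ in $[-2B,2B]$. On $\Omega$ the map is a local diffeomorphism, since $I-S-\nabla^2F\succ0$ there.

For $s=s_2$ and $H=-a'$, the polynomial (7) is positive at $\pm1$, and its constant term exceeds one. Both roots therefore lie outside the closed unit disc. Hence the initial states whose orbits stay in $\Omega$ and tend to the origin lie in countably many $C^1$ manifolds of codimension at least two. Their projection along the one-dimensional direction of the mean is a null set. Any point of $\mathcal O$ outside that set yields an orbit with $\Psi^r\not\to0$.

**Finite batches.** The update map is Lipschitz. So (6) shows that, for fixed $r$, the gap $\Phi_\mu^r$ tends to its exact-iteration value as $J\to\infty$. A bound $\gamma_1/T+\varepsilon_J$ would thus make the exact gaps summable, which is a contradiction. This proves (a).

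**Part (b).** Case 1 already gives the claim when it applies, so let $a_0>s_2$. Take $\psi_i=-\psi$ on the nodes where the given eigenvector vanishes, and $\psi_i=\psi$ elsewhere. The sum of the costs is a positive multiple of $-\psi$. It is convex, and its smoothing has a strictly increasing derivative that vanishes at zero.

The corresponding eigenvector of $S$ is also an eigenvector of $\nabla^2F(0)$, with eigenvalue $-\vartheta a_0<-s_2$. By (7), the Jacobian at the origin has an eigenvalue outside the closed unit disc. The null-set argument of Case 1 now applies unchanged. ∎

### A.8 Proof of Corollary 1

EXTRA is (4) with the Euclidean inner product, $F=\alpha f$, $S=(I-W)/2$, $y^0=Sx^0$ and $n^r=0$. Lemmas 2–5 use only the spectral properties of $S$, so they apply. The two conditions of the corollary read $\alpha m<s_2$ and $\alpha L<2-\frac32s_N$. For $m=L$, they imply $\alpha L<4/5$.

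*Sufficiency.* Choose $\epsilon>0$ so that $(a,b)=(\alpha m+2\epsilon,\alpha L+2\epsilon)$ satisfies (8). First consider any $F$ with curvature in $[-a+\epsilon,b-\epsilon]$, bounded gradient and $\Delta<\infty$. Lemma 2 and (13) give $\sum_r\Psi^r<\infty$. Letting $T\to\infty$ in (13) then gives
$$\sum_r\Psi^r\le C(\Delta+\Psi^0),$$
with $C$ independent of the gradient bound.

In general, multiply every $f_i$ by $\zeta(\varepsilon\log(1+\|x\|^2))$. Here $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $f_i=O(1+\|x\|^2)$ and $\nabla f_i=O(1+\|x\|)$, this widens the curvature interval by only $O(\varepsilon)$. The modified gradients are bounded, and the modified sum is at least $\min\{0,\inf\sum_if_i\}$.

The displayed bound therefore holds uniformly for small $\varepsilon$. Any finite part of the original run is unchanged once $\varepsilon$ is small enough. So $\sum_r\Psi^r<\infty$ for the original costs as well.

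*Necessity.* Suppose that $\alpha m\ge s_2$. Let $\alpha f_i=-s_2x^2/2$ on $[-1,1]$, and continue $f_i$ outside this interval with second derivative $L$. Start at a small multiple of an eigenvector for $s_2$. The polynomial (7) has two distinct roots of modulus one, so the iterates stay in $[-1,1]^N$ and oscillate without decay.

Suppose instead that $\alpha L\ge H:=2-\frac32s_N$. Take $\alpha f_i=Hx^2/2$ and start at an eigenvector for $s_N$. The roots of (7) are $-1$ and $1-s_N/2$. Since $x^1=-(1+s_N/2)x^0$, the component belonging to the root $-1$ is nonzero, and the disagreement does not decay. ∎
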